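# Gaussian Process Bandits with Regret Below $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how small the regret of maximizing a sample of a Gaussian Process (GP) can be at a fixed noise level. For every zero mean GP with continuous paths on a compact metric space, bounded regret is attainable with high probability if and only if the maximizer takes countably many values. In all other cases the optimal expected regret is at least $n^{1/4}/\log^2 n$ for infinitely many budgets $n$. A prior of rank two shows that the exponent $1/4$ cannot be increased. For priors of finite rank, that is, for linear bandits on an arbitrary compact set, the exact coefficient of $\sqrt n$ in the optimal regret is determined. With zero mean, it vanishes precisely when the maximizer, as a function of the unknown parameter, has zero derivative almost everywhere.

## 1 Introduction

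An agent tries to maximize an unknown function $f$ on a compact metric space $\mathcal X$. In round $t$ it selects a point $x_t$ and observes
$$y_t=f(x_t)+\eta_t,\qquad t=1,\dots,n,$$
where the $\eta_t$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$ is fixed. The function is drawn from a known prior, and $x^*$ denotes its maximizer. The cumulative regret and its optimal expected value are
$$\mathcal R_n=\sum_{t=1}^n\big(f(x^*)-f(x_t)\big),\qquad R_n^*=\inf_{\text{policies}}\mathbb E\,\mathcal R_n .$$
Policies may be randomized and may depend on $n$. For a given policy, $R_n(w)$ denotes its expected regret when the unknown function is $w$.

Shekhar and Javidi (2017) argued that regret should reflect the difficulty of locating $x^*$, which can be far smaller than that of learning $f$. They gave two toy priors with regret $O(1)$ and $O(\log n)$ with high probability. In the second, $x^*$ has uncountably many possible values and is located by evaluating points known to be suboptimal, with a noise level that shrinks as $n$ grows. Their general bounds for noisy observations, however, never go below $\sqrt n$. We study the questions that this leaves: which priors allow regret below $\sqrt n$, and how far below?

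### 1.1 Prior work

Srinivas et al. (2012) bounded regret in terms of the maximum information gain, and Shekhar and Javidi (2017) in terms of a near-optimality dimension. Bayesian lower bounds are known for particular priors. Up to logarithms, the rate is $\sqrt n$ for smooth stationary kernels in one dimension (Scarlett, 2018) and for Brownian motion (Wang et al., 2022). Iwazaki (2025) obtained upper bounds of this order for sufficiently smooth kernels in higher dimensions. The general lower bound of Ma and Scarlett (2026) concerns the worst case over a function class, and does not apply to a fixed prior.

The closest result in spirit is the dichotomy of Kleinberg and Slivkins (2010) for Lipschitz bandits on a compact metric space. With instance dependent constants, every rate $\omega(\log n)$ is attainable if the space is countable, and no rate $o(\sqrt n)$ is attainable otherwise. Their lower bound modifies the function locally. A Gaussian prior need not allow such modifications, and we find a different threshold.

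For finitely many arms, exact asymptotics are known in both the Bayesian setting (Lai, 1987) and the frequentist setting (Graves and Lai, 1997; Lattimore and Szepesvári, 2017). For linear bandits on the sphere in $\mathbb R^D$, Rusmevichientong and Tsitsiklis (2010) obtained the order $D\sqrt n$, and Zhu et al. (2026) separated this term from a prior dependent burn-in. Singhvi et al. (2026) computed the Bayes regret in a different regime, where $n$ is proportional to $D$. We know of no earlier exact formula for general compact action sets.

### 1.2 Our contributions

- We characterize the zero mean GPs that admit bounded regret with high probability. For all others we prove a lower bound with exponent $1/4$ (Theorem 1). No smoothness, stationarity or dimension assumption is made.
- We show that the exponent $1/4$ is sharp (Theorem 2).
- For linear bandits on any compact set, we find the optimal coefficient of $\sqrt n$. The result holds for almost every parameter, and for every prior with a density and a finite mean (Theorem 3).
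- We deduce a necessary and sufficient condition for $o(\sqrt n)$ regret in finite rank (Corollary 1).

### 1.3 Toy examples

Both examples use $f(x)=\theta^\top x$ with $\theta$ standard normal. Their details are in Appendix A.

**Example 1.** If $\mathcal X$ is the unit ball or sphere of $\mathbb R^D$, then $R_n^*=(D-1+o(1))\,\sigma\sqrt n$.

**Example 2.** Let $(b_k)_{k\ge1}$ be dense in the unit circle, and let
$$\mathcal X=\Big\{\sum_{k\ge1}2^{-k}a_kb_k:\ |a_k|\le1\Big\}\subset\mathbb R^2 .$$
As for the disc, different directions of $\theta$ have different maximizers. Nevertheless $R_n^*=O(n^{1/4}\log^{3/2}n)$. Like the second example of Shekhar and Javidi, this problem is a sequence of binary decisions, each of which can be settled by evaluating a suboptimal point.

Section 2 collects definitions. Section 3 treats general GPs, and Section 4 treats priors of finite rank. Section 5 gives consequences, and Section 6 states the tools behind Theorem 1.

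## 2 Preliminaries

Let $f\sim GP(0,K)$ have continuous sample paths, and let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. For any orthonormal basis $(e_i)$ of $\mathcal H$ we can write $f=\sum_iZ_ie_i$, with independent standard normal $Z_i$ and almost sure uniform convergence (Bogachev, 1998). We identify points at which all functions in $\mathcal H$ agree, which does not change the problem. The maximizer is then almost surely unique (Proposition 2).

**Definition 1.** The maximizer is *discrete* if $\mathbb P(x^*\in A)=1$ for some countable set $A$.

**Definition 2.** A *finite rank model* is a family $f_\theta=m+\theta^\top\phi$, $\theta\in\mathbb R^D$, where $m:\mathcal X\to\mathbb R$ and $\phi:\mathcal X\to\mathbb R^D$ are continuous and $\phi(\mathcal X)$ spans $\mathbb R^D$. Put $F(\theta)=\max f_\theta$ and $\Delta_\theta=F(\theta)-f_\theta$. A parameter $\theta$ is *regular* if, for some vector $z$ and some matrix $H\succeq0$,
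$$\omega(u):=F(\theta+u)-F(\theta)-z^\top u=\tfrac12u^\top Hu+o(|u|^2).\tag{1}$$

A GP whose kernel has finite rank is such a model with $\theta\sim N(0,I)$. The function $F$ is convex and Lipschitz. By Alexandrov's theorem, almost every $\theta$ is regular, and then every subgradient of $F$ at $\theta+u$ equals $z+Hu+o(|u|)$ (Rockafellar, 1999). Thus $z=\phi(x^*)$, and $H$ is the derivative of $\phi(x^*)$ with respect to $\theta$.

Fix a regular $\theta$. There is $M=M(\theta)>0$ such that $0\le\omega(u)\le M|u|^2$ for all $u$. Moreover,
$$\Delta_{\theta+u}(x)=\Delta_\theta(x)-u^\top(\phi(x)-z)+\omega(u).\tag{2}$$
The left side is nonnegative for every $u$, so
$$|\phi(x)-z|^2\le4M\Delta_\theta(x).\tag{3}$$
If $x$ maximizes $f_{\theta+u}$, then $\phi(x)$ is a subgradient at $\theta+u$, and (2) and (3) give
$$\phi(x)=z+Hu+o(|u|),\qquad \Delta_\theta(x)=\tfrac12u^\top Hu+o(|u|^2),\qquad\Delta_\theta(x)\le4M|u|^2.\tag{4}$$

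**Definition 3.** A *design* is a finitely supported positive measure $\nu$ on $\mathcal X$ for which $V(\nu)=\int\phi\phi^\top d\nu$ is invertible. For regular $\theta$, define
$$\operatorname{cost}_\theta(\nu)=\int\Delta_\theta\,d\nu+\tfrac12\operatorname{tr}\big(HV(\nu)^{-1}\big),\qquad\kappa(\theta)=\inf_\nu\operatorname{cost}_\theta(\nu).$$

The first term is the price of exploring, and the second is the price of the remaining estimation error. Criteria like the second term appear in task-optimal experimental design (Wagenmaker et al., 2021). By continuity, the infimum can be restricted to one countable family of designs, so $\kappa$ is measurable.

**Remark 1.** The set where $z=0$ consists of minimizers of $F$. The minimizers form a convex set, whose boundary is null and on whose interior $H=0$. Hence $H=0$ at almost every $\theta$ with $z=0$.

## 3 Lower bound for general Gaussian Processes

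### 3.1 General approach

The following heuristic explains the exponent. Suppose two candidate maximizers are at distance $\epsilon$. With probability of order $\epsilon$, the parameter is within $\epsilon$ of a tie between them. The wrong choice then costs $\epsilon^2$ per round, and resolving the tie costs regret $\epsilon^{-2}$. At $n=\epsilon^{-4}$ both options cost $\epsilon^{-2}$, so the expected regret is of order $\epsilon^{-1}=n^{1/4}$.

A proof for all GPs has to overcome three obstacles.

- The maximizer may be locally constant on the finite dimensional slices of the prior. We therefore move along the circle $f\cos s+g\sin s$, where $g$ is an independent copy of $f$. This is the interpolation of Maurey and Pisier (Pisier, 1986).
- The value $f(x^*)$ can be learned without regret. We deform the circle so that the maximum value is constant along it.
- A distant, nearly optimal point may resolve a tie cheaply. We exclude this by working where the maximum is touched from above by a parabola, a device from elliptic regularity theory (Caffarelli and Cabré, 1995).

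### 3.2 Regret bounds

**Theorem 1.** *Let $f\sim GP(0,K)$ have continuous sample paths on a compact metric space. Consider the following statements.*

*(a) The maximizer is discrete.*

*(b) For every $\delta>0$ there is $C<\infty$ such that, for every $n$, some policy satisfies $\mathbb P(\mathcal R_n>C)\le\delta$.*

*(c) $\sum_{j\ge1}2^{-j/4}R^*_{2^j}<\infty$.*

*Then (a) and (b) are equivalent, and (c) implies both. In particular, if the maximizer is not discrete, then*
$$R_n^*\ge n^{1/4}/\log^2n\quad\text{for infinitely many }n.$$

**Theorem 2.** *For the zero mean GP of Example 2, the law of $x^*$ has no atoms and $R_n^*=O(n^{1/4}\log^{3/2}n)$.*

The proofs are in Appendices C and A, respectively.

**Remark 2.** Theorem 1 rules out polylogarithmic expected regret at fixed noise for every zero mean prior whose maximizer is not discrete. This holds however informative the suboptimal points are.

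**Remark 3.** The zero mean assumption cannot be dropped. For $f(x)=\theta x-x^2/2$ on $[1,2]$, every evaluation estimates $\theta$ with variance at most $\sigma^2$. The greedy policy then has expected regret $O(\log n)$.

## 4 Algorithm for finite rank models

### 4.1 Probing with a safety test

The algorithm uses a rough estimate of $\theta$ to choose a design, carries out that design, and commits to the estimated maximizer. Committing is too costly near the singularities of $F$. The algorithm therefore tests for this case and, if the test fails, switches to a fallback policy. We make no claim about computational efficiency.

**Algorithm 1.** *Input:* the budget $n$, designs $\nu_1,\dots,\nu_N$, a Borel partition $P_0,\dots,P_N$ of $\mathbb R^D$, and a threshold $L$.

1. *Pilot.* Evaluate $D$ fixed points with linearly independent features $\lceil n^{1/4}\rceil$ times each. Let $P_i$ contain the least squares estimate. If $i=0$, switch to the fallback policy.
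2. *Probe.* Evaluate each $x$ in the support of $\nu_i$ exactly $\lceil\sigma\sqrt n\,\nu_i(x)\rceil$ times. Let $\hat\theta$ be the least squares estimate from these evaluations alone, and let $\hat x$ maximize $f_{\hat\theta}$.
3. *Test.* If $\Delta_{\theta'}(\hat x)\le L(|\theta'-\hat\theta|^2+n^{-1/2})$ for all $\theta'\in\mathbb R^D$, play $\hat x$ until the end. Otherwise switch to the fallback policy.

### 4.2 Analysis of Algorithm 1

We write $R_n(\theta)$ for $R_n(f_\theta)$. The fallback policy must have no logarithmic factor in its regret. Elimination with the confidence levels of Auer and Ortner (2010) achieves this.

**Claim 1.** *For each finite rank model and noise level there are policies and a constant $C_1$ such that $R_n(\theta)\le C_1(1+|\theta|)\sqrt n$ for all $n$ and $\theta$.*

*Proof.* Start from $A_1=\mathcal X$, and run phases $j=1,2,\dots$ while $\epsilon_j=2^{-j}\ge n^{-1/2}$. In phase $j$, choose at most $D$ points of $A_j$ whose features represent every vector of $\phi(A_j)$ with coefficients in $[-1,1]$. Such a barycentric spanner exists for every compact set (Awerbuch and Kleinberg, 2008). Evaluate each of these points
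$$N_j=\lceil2\sigma^2D^2\epsilon_j^{-2}\log(2Dn\epsilon_j^2)\rceil$$
times. Except with probability $1/(n\epsilon_j^2)$, all sample means have error at most $\epsilon_j/D$. In that case they give an estimate $\hat f$ with error at most $\epsilon_j$ on $A_j$. Set
$$A_{j+1}=\{x\in A_j:\hat f(x)\ge\max\nolimits_{A_j}\hat f-2\epsilon_j\}.$$
After the last phase, play any remaining point.

If all phases before $j$ are accurate, then $A_j$ contains a maximizer and all its gaps are $O((1+|\theta|)\epsilon_j)$. The sets are nested, so this bound on the gaps survives a failure in phase $j$. The expected regret is therefore at most a constant times
$$(1+|\theta|)\Big(\sqrt n+\sum_{2^j\le\sqrt n}\epsilon_j\big(DN_j+\epsilon_j^{-2}\big)\Big)=O\big((1+|\theta|)\sqrt n\big).\qquad\square$$

The constant $\kappa$ has a dual description in terms of the quadratic forms lying below the gap function. Let
$$\mathcal B(\theta)=\{B\succeq0:\ \tfrac12\phi(x)^\top B\phi(x)\le\Delta_\theta(x)\text{ for all }x\}.$$
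Since the features span $\mathbb R^D$, this set is compact, and $\operatorname{tr}B\le C_2(1+|\theta|)$ on it for a constant $C_2$. We use the following identity for $B,H\succeq0$ (Watrous, 2018, Section 3.2):
$$\inf_{V\succ0}\tfrac12\operatorname{tr}(BV+HV^{-1})=\operatorname{tr}(H^{1/2}BH^{1/2})^{1/2}.\tag{5}$$

**Lemma 1.** *At a regular parameter,*
$$\kappa(\theta)=\max_{B\in\mathcal B(\theta)}\operatorname{tr}(H^{1/2}BH^{1/2})^{1/2}\le\operatorname{rank}H .$$
*Every $B\in\mathcal B(\theta)$ satisfies $Bz=0$ and $BHB\preceq B$.*

*Proof.* For symmetric $V$, let $G(V)=\inf\{\int\Delta_\theta\,d\nu:V(\nu)\succeq V\}$. This function is finite and sublinear, so it is the maximum of the linear forms $\frac12\operatorname{tr}(BV)$ that it dominates. Testing on $V\preceq0$ and on $V=\phi(x)\phi(x)^\top$ shows that each such $B$ lies in $\mathcal B(\theta)$. Conversely, every $B\in\mathcal B(\theta)$ gives a dominated form. Thus
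$$\kappa(\theta)=\inf_{V\succ0}\ \max_{B\in\mathcal B(\theta)}\tfrac12\operatorname{tr}(BV+HV^{-1}).$$
The minimax theorem and (5) give the formula.

The constraint at $x^*$ gives $Bz=0$. The constraints at the points in (4) give $HBH\preceq H$, that is, $H^{1/2}BH^{1/2}\preceq I$. This proves the rank bound. It also gives $B^{1/2}HB^{1/2}\preceq I$, and hence $BHB\preceq B$. $\square$

**Theorem 3.** *In every finite rank model, the following hold.*

*(i) Every sequence of policies satisfies $\limsup_nR_n(\theta)/\sqrt n\ge\sigma\kappa(\theta)$ for almost every $\theta$. Some sequence attains equality for almost every $\theta$.*

*(ii) If the prior of $\theta$ has a Lebesgue density and $\mathbb E|\theta|<\infty$, then*
$$\lim_{n\to\infty}\frac{R_n^*}{\sqrt n}=\sigma\,\mathbb E\,\kappa(\theta).$$

The proof is in Appendix D.

## 5 Discussion

### 5.1 Priors with regret $o(\sqrt n)$

**Corollary 1.** *For a zero mean GP of finite rank, $R_n^*=o(\sqrt n)$ if and only if $H=0$ almost everywhere.*

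*Proof.* If $H=0$, then $\kappa=0$ by Lemma 1. By Theorem 3, it remains to show that $\kappa>0$ at almost every $\theta$ with $H\ne0$.

The gradient of a Lipschitz function vanishes almost everywhere on a level set. By Remark 1 we may thus assume $F(\theta)\ne0$. Homogeneity of $F$ gives $H\theta=0$ and $z^\top\theta=F(\theta)$. Take $u$ with $u^\top Hu>0$, and subtract a multiple of $\theta$ so that $u^\top z=0$. By (3), the matrix $uu^\top/(2M|u|^2)$ lies in $\mathcal B(\theta)$. Lemma 1 gives $\kappa(\theta)>0$. $\square$

Zero mean priors of finite rank therefore fall into three classes.

| Maximizer | Optimal regret |
|---|---|
| Discrete | Bounded with high probability |
| Not discrete, $H=0$ almost everywhere | $R_n^*=o(\sqrt n)$, and $R_n^*\ge n^{1/4}/\log^2n$ infinitely often |
| $H\ne0$ with positive probability | $R_n^*\sim\sigma\sqrt n\,\mathbb E\kappa$, with $\mathbb E\kappa>0$ |

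The middle class has no counterpart in the Lipschitz dichotomy of Kleinberg and Slivkins (2010).

### 5.2 Kernels of infinite rank

**Corollary 2.** *Let $f$ be as in Theorem 1, and let $e_1,\dots,e_D\in\mathcal H$ be orthonormal. Write $f=m+\sum_{i\le D}\theta_ie_i$, with $m$ independent of $\theta\sim N(0,I)$. Let $\kappa_m$ be the constant of the resulting finite rank model. Then*
$$\liminf_nR_n^*/\sqrt n\ge\sigma\,\mathbb E\kappa_m(\theta).$$

*Proof.* Fix a sequence of policies, apply Theorem 3(ii) conditionally on $m$, and use Fatou's lemma. $\square$

We do not claim a matching upper bound in infinite rank.

## 6 Technical Results

The proofs for this section are in Appendix B. The first result bounds the information collected by a policy in terms of its own regret, as in the lower bounds of Broder and Rusmevichientong (2012) and Shamir (2013).

**Proposition 1.** *Let $w,w'$ be continuous functions with the same maximum value and with gap functions $\Delta=\max w-w$ and $\Delta'=\max w'-w'$. Put $J=\min(\Delta+\Delta')$ and $\lambda=\|\sqrt\Delta-\sqrt{\Delta'}\|_\infty$. Every policy satisfies the following.*

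*(i) $R_n(w)+R_n(w')\ge\frac{nJ}4\exp\big(-\sigma^{-2}(4\lambda^2R_n(w)+n\lambda^4)\big)$.*

*(ii) If $nJ>2C>0$ and $\lambda^2<\sigma^2/(4C)$, then $\mathbb P(\mathcal R_n>C)>1/4$ under at least one of $w$ and $w'$.*

Next we construct functions with a prescribed maximum value. Fix a unit vector $h\in\mathcal H$ and a compact set $U\subset\mathcal X$ on which $h>0$. For $v\in\mathbb R$, define
$$W_v(f)=f-\Big(\max_U\frac{f-v}h\Big)h,\qquad Y_v(f)=\operatorname*{arg\,max}_U\frac{f-v}h .$$
The maximum of $W_v(f)$ over $U$ is $v$, and it is attained exactly at $Y_v(f)$.

Write $f=f^\circ+Zh$, with $Z$ standard normal and independent of $f^\circ$. Put
$$\zeta_v(f)=\min_U\frac{v-f^\circ}h,\qquad\rho_v(f)=\varphi(\zeta_v(f))\,\partial_v\zeta_v(f).$$
Here $\varphi$ is the standard normal density. The right derivative $\partial_v\zeta_v$ lies between $1/\max_Uh$ and $1/\min_Uh$.

Let $g$ be an independent copy of $f$, and set $f_s=f\cos s+g\sin s$. The family $(f_s)_{s\in\mathbb R}$ is stationary. Finally, let $A$ be the countable set of atoms of the law of $\operatorname{arg\,max}_Uf$.

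**Proposition 2.** *Let $f$ be as in Theorem 1.*

*(i) The maximizer of $f$ on any fixed compact set is almost surely unique. So is $Y_v(f)$, for each $v\ne0$.*

*(ii) For measurable $G\ge0$, we have $\mathbb E\,G(f)=\mathbb E\int G(W_v(f))\rho_v(f)\,dv$.*

*(iii) For $v\ne0$ and $0<s<\pi/2$, we have $\mathbb P\big(Y_v(f_s)=Y_v(f)\notin A\big)=0$.*

Call a function *admissible* if all its maximizers over $\mathcal X$ lie in the interior of $U$. This condition is open in the uniform norm. The last result is deterministic, and it is the source of the exponent $1/4$.

**Proposition 3.** *Fix continuous functions $f,g$, a level $v$ and a compact interval $I$. Suppose that $w_s=W_v(f_s)$ is admissible for all $s\in I$, and has a unique maximizer for almost all $s\in I$. Suppose also that some policies satisfy*
$$\int_IR_n(w_s)\,ds=o(n^{1/4})\quad\text{along the powers of two.}\tag{6}$$
*Then almost every $s\in I$ has a neighborhood on which the functions $w_{s'}$ have a common maximizer.*

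## 7 Conclusion

For zero mean Gaussian priors, a discrete maximizer is exactly what permits bounded regret with high probability. Without it, the smallest possible growth exponent of the expected regret is $1/4$. In finite rank, the coefficient of $\sqrt n$ is the value of an explicit design problem. Two questions remain open: the logarithmic gap between Theorems 1 and 2, and a necessary and sufficient condition for $o(\sqrt n)$ regret in infinite rank.

## Appendix A: Details of the toy examples

### A.1 Example 1

Here $F(\theta)=|\theta|$ and $H=\Pi/|\theta|$, where $\Pi$ is the projection onto $\theta^\perp$. Put $B=|\theta|\Pi$ and $t=\theta^\top x/|\theta|$. Then
$$\tfrac12x^\top Bx\le\tfrac12|\theta|(1-t^2)\le|\theta|(1-t)=\Delta_\theta(x).$$
Lemma 1 gives $\kappa=D-1$, and Theorem 3 applies.

### A.2 Example 2 and the proof of Theorem 2

Let $\mu_k=\theta^\top b_k$, so that $F(\theta)=\sum_k2^{-k}|\mu_k|$. A point $\sum_k2^{-k}a_kb_k$ is optimal only if $a_k=\operatorname{sign}\mu_k$ whenever $\mu_k\ne0$. By density, two parameters with different directions have opposite signs for some $k$. Each point is therefore optimal on at most a ray of parameters, and the law of $x^*$ has no atoms.

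The set $\mathcal X$ lies in the unit disc and contains a centered disc of some radius $r>0$. Let $k_n=\lceil\log_2n\rceil$ and $\beta_t=2\sigma\sqrt{\log n/t}$.

For each $k\le k_n$, evaluate $rb_k$ repeatedly, at most $\lceil\sqrt n\rceil$ times. Stop as soon as the mean of the first $t$ observations exceeds $\beta_t$ in absolute value, and let $\hat a_k$ be its sign. If all the tests are conclusive, commit to $\sum_{k\le k_n}2^{-k}\hat a_kb_k$. Otherwise run the policy of Claim 1.

Generate the noise for each test in advance. Let $\mathcal E$ be the event that, in every test and for every $t\le\lceil\sqrt n\rceil$, the mean of the first $t$ noise variables is at most $\beta_t$ in absolute value. This event is independent of $\theta$ and fails with probability $O(1/n)$. All gaps are at most $2|\theta|$, so its failure contributes $O(1)$ to the expected regret.

On $\mathcal E$, the following hold for a constant $C$:

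- every conclusive test returns the correct sign;
- test $k$ uses at most $1+\min(\sqrt n,\,C\log n/\mu_k^2)$ evaluations;
- test $k$ is inconclusive only if $|\mu_k|\le Cn^{-1/4}\sqrt{\log n}$.

Each $\mu_k$ is standard normal, and $\mathbb E[\,|\theta|\mid\mu_k]\le1+|\mu_k|$. Since $\int\min(\sqrt n,a/\mu^2)\,d\mu=4\sqrt a\,n^{1/4}$, each test has expected cost $O(n^{1/4}\sqrt{\log n})$. Committing costs at most $n2^{-k_n}|\theta|\le|\theta|$. The fallback policy contributes $O(\sqrt n\cdot k_nn^{-1/4}\sqrt{\log n})$. The total is $O(n^{1/4}\log^{3/2}n)$. $\square$

## Appendix B: Deferred proofs from Section 6

### B.1 Proof of Proposition 1

Let $P,P'$ be the laws of the transcript under $w,w'$. We use the chain rule for relative entropy, Pinsker's inequality, and the Bretagnolle–Huber inequality $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Lattimore and Szepesvári, 2020, Chapters 14–15).

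(i) The maxima agree, so $w-w'=\Delta'-\Delta$. Also $(\Delta-\Delta')^2\le\lambda^2(2\sqrt\Delta+\lambda)^2\le8\lambda^2\Delta+2\lambda^4$. Therefore
$$\mathrm{KL}(P\|P')=\frac1{2\sigma^2}\mathbb E_P\sum_t(\Delta-\Delta')^2(x_t)\le\sigma^{-2}\big(4\lambda^2R_n(w)+n\lambda^4\big).$$
Apply the Bretagnolle–Huber inequality to $E=\{\sum_t\Delta(x_t)\ge nJ/2\}$. On $E^c$ we have $\sum_t\Delta'(x_t)\ge nJ/2$, and (i) follows.

(ii) Let $T$ be the first round in which the running sum of $\Delta(x_t)$ or of $\Delta'(x_t)$ exceeds $C$. Since $nJ>2C$, we have $T\le n$. Stop the transcript after $x_T$ is chosen and before $y_T$ is observed. As $(\Delta-\Delta')^2\le2\lambda^2(\Delta+\Delta')$, the stopped laws have relative entropy at most $2C\lambda^2/\sigma^2<1/2$. Their total variation distance is thus less than $1/2$.

If (ii) failed, the event $\{\sum_{t\le T}\Delta(x_t)>C\}$ would have probability at most $1/4$ under $P$ and at least $3/4$ under $P'$. This is a contradiction. $\square$

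### B.2 Proof of Proposition 2

(i) This adapts a standard fact (Kim and Pollard, 1990). Expand $f=\sum_iZ_ie_i$. With the other coefficients fixed, $\max_U(f-v)/h$ is convex in $Z_i$, and hence almost surely differentiable at $Z_i$. Every maximizer $y$ supplies the subgradient $e_i(y)/h(y)$.

Almost surely, then, any two maximizers have the same values of $e_i/h$ for all $i$. They consequently have the same value of $f/h$, and so of $v/h$. Since $v\ne0$, they have the same value of $h$, and thus of every $e_i$. Hence they coincide. For $f$ itself, the subgradient argument directly shows that all $e_i$ agree at any two maximizers.

(ii) We have $W_v(f)=f^\circ+\zeta_v(f)h$. Given $f^\circ$, the map $v\mapsto\zeta_v$ is an increasing bi-Lipschitz bijection of $\mathbb R$. Substitute $Z=\zeta_v$ in the integral over $Z$.

(iii) We first show that every atom $y$ of the law of $Y_v(f)$ belongs to $A$. Let $p>0$ be its mass. With probability $p^2$, the point $y$ maximizes both $(f-v)/h$ and $(g-v)/h$ on $U$. For $0\le t\le\pi/4$ it then maximizes
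$$\cos t\,\frac{f-v}h+\sin t\,\frac{g-v}h=\frac{f_t-v(\cos t+\sin t)}h .$$
Because the mean is zero, $f_t$ has the law of $f$. Hence $\mathbb P(Y_{v'}(f)=y)\ge p^2$ for every $v'$ between $v$ and $\sqrt2v$. By (ii), $y\in A$.

The law of $Y_v(f)$ thus has no atoms outside $A$. For any $\tau>0$, we can split $U\setminus A$ into finitely many Borel sets with masses $p_i\le\tau$. Gaussian hypercontractivity (Bogachev, 1998) gives
$$\mathbb P(f\in E,\ f_s\in E)\le\mathbb P(f\in E)^{2/(1+\cos s)}$$
for every measurable $E$. The probability in (iii) is therefore at most $\sum_ip_i^{2/(1+\cos s)}\le\tau^{(1-\cos s)/(1+\cos s)}$. Let $\tau\to0$. $\square$

### B.3 Proof of Proposition 3

For $x\in U$ and $s\in\mathbb R$, put
$$p_x(s)=\frac{f_s(x)-v}{h(x)},\qquad\psi(s)=\max_{x\in U}p_x(s),\qquad q_x=\psi-p_x\ge0 .$$
For $s\in I$, the function $w_s$ has maximum $v$ and gap function $\Delta_s=v-w_s$. On $U$ we have $\Delta_s(x)=h(x)q_x(s)$. Outside $U$, compactness shows that $\Delta_s(x)$ is bounded below by a positive constant, and it is uniformly Lipschitz in $s$. Write $J(s,s')=\min_x(\Delta_s+\Delta_{s'})(x)$.

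Choose $C_0$ with $|p_x''|\le C_0$ for all $x\in U$. Then $\psi+C_0s^2/2$ is convex. For an integer $M>C_0$, let $\Gamma_M\subset\mathbb R$ be the closed set on which $\psi-Ms^2/2$ equals its least concave majorant.

Since $\psi$ is bounded, every point at which it has a second order expansion belongs to some $\Gamma_M$. These sets therefore cover almost all of $I$. We fix $M$ and prove the conclusion for almost every point of $\Gamma_M\cap I$.

**Step 1: the square root of the gap is Lipschitz at contact points.** At $a\in\Gamma_M$, the function $\psi$ is touched from above by a parabola with second derivative $M$, and from below by some $p_y$. Hence $\psi$ is differentiable at $a$, and
$$|q_x(a+u)-q_x(a)-q_x'(a)u|\le Mu^2\qquad\text{for all }u\in\mathbb R,\ x\in U.$$
Nonnegativity of $q_x$ forces $q_x'(a)^2\le4Mq_x(a)$. It follows that
$$|q_x(a+u)-q_x(a)|\le2|u|\sqrt{Mq_x(a)}+Mu^2 .$$
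Separating the cases $q_x(a)\le Mu^2$ and $q_x(a)>Mu^2$ gives $|\sqrt{q_x(a+u)}-\sqrt{q_x(a)}|\le3\sqrt M|u|$. Together with the bounds outside $U$, this yields a constant $L$ such that
$$\|\sqrt{\Delta_s}-\sqrt{\Delta_a}\|_\infty\le L|s-a|\qquad(a\in\Gamma_M\cap I,\ s\in I).\tag{7}$$

**Step 2: small regret excludes ties at small scales.** We claim that
$$J(a,b)=o\big((b-a)^2\big)\quad\text{as }b-a\to0,\text{ uniformly over }a<b\text{ in }\Gamma_M\cap I.\tag{8}$$
Suppose instead that, for some $\beta>0$, there are such pairs with $\epsilon=b-a\to0$ and $J(a,b)\ge\beta^2\epsilon^2$. Let $0\le u\le\epsilon\min(1/2,\beta/(3L))$. By (7),
$$\sqrt{J(a+u,b-u)}\ge\beta\epsilon-\sqrt2Lu\ge\beta\epsilon/2,\qquad\|\sqrt{\Delta_{a+u}}-\sqrt{\Delta_{b-u}}\|_\infty\le L\epsilon .$$

Take a power of two $n\in[\epsilon^{-4},2\epsilon^{-4})$. Either $R_n(w_{a+u})\ge\epsilon^{-2}$, or the exponent in Proposition 1(i) is bounded by a constant. In both cases
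$$R_n(w_{a+u})+R_n(w_{b-u})\ge c\,\epsilon^{-2},$$
with $c>0$ independent of $\epsilon$ and $u$. Integrating over $u$ gives $\int_IR_n(w_s)\,ds\ge c'/\epsilon\ge c''n^{1/4}$. This contradicts (6).

**Step 3: the contact set has finitely many gaps.** For $x\in U$ and $a,b\in I$,
$$\Delta_a(x)+\Delta_b(x)\ge(\min\nolimits_Uh)\Big(q_x(a)+q_x(b)-2q_x\big(\tfrac{a+b}2\big)\Big).\tag{9}$$
Let $(a,b)\subset I$ be a component of the complement of $\Gamma_M$. The concave majorant is affine on $[a,b]$, so
$$\psi(a)+\psi(b)-2\psi\big(\tfrac{a+b}2\big)\ge M(b-a)^2/4 .$$
The bracket in (9) is thus at least $(M-C_0)(b-a)^2/4$. Gaps outside $U$ are bounded below, so $J(a,b)\ge c(b-a)^2$ for a fixed $c>0$.

By (8), such components cannot be arbitrarily short. Hence $\Gamma_M\cap I$ is a finite union of intervals and points. It remains to treat an open interval $I_0\subset\Gamma_M\cap I$.

**Step 4: there is a common maximizer on $I_0$.** On $I_0$, the function $\psi+C_0s^2/2$ is convex and $\psi-Ms^2/2$ is concave. Thus $\psi'$ is Lipschitz there.

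Take $s\in I_0$ at which $\psi''(s)$ exists and $w_s$ has a unique maximizer $y$. As $u\downarrow0$, any point attaining $J(s,s+u)$ converges to $y$. Then (8) and (9) give
$$o(u^2)\ge(\min\nolimits_Uh)\big(\psi''(s)-p_y''(s)+o(1)\big)u^2/4 .$$
So $\psi''(s)\le p_y''(s)$. Since $\psi-p_y$ is nonnegative and vanishes at $s$, the two functions agree to second order at $s$.

Now $p_y$ belongs to $\mathcal T=\operatorname{span}(1,\cos,\sin)$, so it is determined by its value and first two derivatives at $s$. The inequality $\psi\ge p_y$ becomes
$$\psi(s+u)\ge\psi(s)+\psi'(s)\sin u+\psi''(s)(1-\cos u),$$
for almost every $s\in I_0$ and all $u$.

This inequality is linear in $\psi$ and translation invariant, and $\psi''$ is the distributional second derivative on $I_0$. It therefore holds for every mollification $\tilde\psi$ of $\psi$, on a slightly smaller interval. For $\tilde\psi$, the difference of the two sides is
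$$(\tilde\psi'''+\tilde\psi')(s)\,u^3/6+O(u^4).$$
Using both signs of $u$ gives $\tilde\psi'''+\tilde\psi'=0$. In the limit, $\psi$ agrees on $I_0$ with an element of $\mathcal T$, which must be $p_y$. Hence $y$ is a maximizer throughout $I_0$. $\square$

## Appendix C: Proof of Theorem 1

**(a) implies (b).** Choose a finite set $S$ and $\gamma>0$ such that the following hold with probability at least $1-\delta/2$: the maximizer lies in $S$, every other point of $S$ has gap at least $\gamma$, and $\|f\|_\infty\le1/\gamma$. On this event, a fixed number of evaluations of each point of $S$ identifies $x^*$ with error probability at most $\delta/2$. Committing to the identified point proves (b).

**Localization.** Every $x$ with $K(x,x)>0$ has a compact neighborhood $U$ on which $h=K(x,\cdot)/\sqrt{K(x,x)}$ is positive. The interiors of countably many such neighborhoods cover all these points. At most one point has $K(x,x)=0$. To prove (a), it thus suffices to fix $h$ and $U$ as in Section 6 and to show that
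$$\mathbb P(x^*\in\operatorname{int}U\setminus A)=0 .$$

Let $\mu$ be the probability measure $\mathbb P(df)\,\mathbb P(dg)\,\rho_v(f)\,dv$. By Proposition 2(ii), the probability above equals $\mu(\Omega)$, where
$$\Omega=\{W_v(f)\text{ is admissible and }Y_v(f)\notin A\}.$$

**(c) implies (a).** For each budget $2^j$, choose a policy whose expected regret is within $1$ of the optimum. Put $\Lambda(w)=\sum_j2^{-j/4}R_{2^j}(w)$, so that $\mathbb E\Lambda(f)<\infty$. Applying Proposition 2(ii) to each $f_s$ gives
$$\mathbb E\int_{\mathbb R}\int_0^{2\pi}\Lambda(W_v(f_s))\,\rho_v(f_s)\,ds\,dv<\infty .$$
The map $s\mapsto\zeta_v(f_s)$ is continuous and periodic, so $\rho_v(f_s)$ is bounded away from zero in $s$. For almost every $(f,g,v)$, therefore,
$$\sum_j2^{-j/4}\int_0^{2\pi}R_{2^j}(W_v(f_s))\,ds<\infty .$$
This gives (6) on every compact interval. Proposition 2(i) and Fubini's theorem give the uniqueness assumption of Proposition 3.

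Consequently, for almost every $(f,g,v,s)$ with $W_v(f_s)$ admissible, there is a common maximizer on a neighborhood of $s$. By stationarity, the same holds at $s=0$ for almost every $(f,g,v)$. Almost everywhere on $\Omega$, we thus have $Y_v(f_{1/k})=Y_v(f)\notin A$ for some integer $k\ge1$. Proposition 2(iii) gives $\mu(\Omega)=0$.

**(b) implies (a).** Fix $\delta$, and take $C>0$ and the policies from (b). Let $E_n$ be the set of functions under which $\mathbb P(\mathcal R_n>C)>1/4$. Markov's inequality gives $\mathbb P(f\in E_n)\le4\delta$.

Put $r=2\max_Uh/\min_Uh$. Let $\Omega_s$ be the subset of $\Omega$ on which:

- $W_v(f_s)$ is admissible;
- $\rho_v(f)\le r\rho_v(f_s)$;
- the pair $W_v(f),W_v(f_s)$ satisfies $\lambda^2<\sigma^2/(4C)$ in the notation of Proposition 1.

By continuity and the bounds on $\partial_v\zeta_v$, we have $\mu(\Omega_s)\to\mu(\Omega)$ as $s\downarrow0$.

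On $\Omega_s$ the two functions have the same maximum $v$. By Proposition 2(iii), almost everywhere on $\Omega_s$ they have no common maximizer, so $J>0$. By Proposition 1(ii), one of them lies in $E_n$ for every large $n$. Fatou's lemma and Proposition 2(ii) now give
$$\mu(\Omega_s)\le\liminf_n\Big(\mu\{W_v(f)\in E_n\}+\mu\big(\Omega_s\cap\{W_v(f_s)\in E_n\}\big)\Big)\le4\delta(1+r).$$
Let $s\downarrow0$, and then $\delta\downarrow0$. $\square$

## Appendix D: Proof of Theorem 3

### D.1 Lower bound

We first show that a matrix in $\mathcal B(\theta)$ can be carried over to nearby parameters.

**Lemma 2.** *Let $\theta$ be regular with $z\ne0$, and let $B\in\mathcal B(\theta)$. There are matrices $B_u\succeq0$, converging to $B$ as $u\to0$, with the following property. If $\epsilon\to0$ and $u=O(\epsilon)$, then, uniformly in $x$,*
$$\tfrac12\phi(x)^\top B_u\phi(x)\le(1+o(1))\Delta_{\theta+u}(x)+o(\epsilon^2).$$

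*Proof.* Put $\hat z=z+Hu$, $T=I-Huz^\top/(z^\top\hat z)$ and $B_u=T^\top BT$. Then $T\hat z=z$, so $B_u\hat z=0$ by Lemma 1. The left side therefore equals $\frac12\xi^\top B_u\xi$, where $\xi=\phi(x)-\hat z$. By passing to subsequences, it suffices to treat two cases.

Suppose that $\Delta_\theta(x)/\epsilon^2\to\infty$. Then (2) and (3) give $\Delta_{\theta+u}(x)=(1+o(1))\Delta_\theta(x)$. They also give
$$\tfrac12\xi^\top B_u\xi=\tfrac12\phi(x)^\top B\phi(x)+o(\Delta_\theta(x))\le(1+o(1))\Delta_\theta(x).$$

Suppose instead that $\Delta_\theta(x)=O(\epsilon^2)$. Then $\xi=O(\epsilon)$ by (3). From (1) and (2),
$$0\le\Delta_{\theta+u+B\xi}(x)=\Delta_{\theta+u}(x)-\xi^\top B\xi+\tfrac12\xi^\top BHB\xi+o(\epsilon^2).$$
Since $BHB\preceq B$ and $B_u\to B$, the claim follows. $\square$

Now let $\theta\sim N(0,I)$. We show that, for every finite measurable function $\varrho\ge0$ and every sequence of policies,
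$$\liminf_n\frac{\mathbb E[\varrho(\theta)\mathcal R_n]}{\sigma\sqrt n}\ge\mathbb E[\varrho(\theta)\kappa(\theta)].\tag{10}$$

Put $\epsilon=n^{-1/4}$ and $\nu_n=(\sigma\sqrt n)^{-1}\sum_t\delta_{x_t}$. This measure has mass $1/(\sigma\epsilon^2)$. Fix $0<\tau<1$. For the analysis, append to the transcript an observation of $\theta$ with independent Gaussian noise of covariance $\sigma I/(\tau\sqrt n)$. The posterior is $N(\bar\theta,\Sigma)$, where
$$\Sigma=\frac\sigma{\sqrt n}V_n^{-1},\qquad V_n=V(\nu_n)+\big(\tau+\sigma/\sqrt n\big)I .$$

Draw fresh standard normal vectors $Z_1,\dots,Z_k$. Fix $k$ so large that the event $\mathcal E=\{k^{-1}\sum_iZ_iZ_i^\top\succeq(1-\tau)I\}$ has probability at least $1-\tau$. Each of the $2k$ points $\theta_i^\pm=\bar\theta\pm\Sigma^{1/2}Z_i$ has the same joint law with the transcript as $\theta$. Their average is $\bar\theta$, and gaps are nonnegative. Hence
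$$\frac{\mathbb E[\varrho(\theta)\mathcal R_n]}{\sigma\sqrt n}\ge\mathbb E\Big[Q_n\min_{i,\pm}\varrho(\theta_i^\pm)\Big],\tag{11}$$
where
$$Q_n=\int\Delta_{\bar\theta}\,d\nu_n+\frac{\sqrt n}\sigma\Big(\frac1{2k}\sum_{i,\pm}F(\theta_i^\pm)-F(\bar\theta)\Big)\ge0 .$$

Since $\Sigma\preceq\sigma\epsilon^2I/\tau$, the points $\bar\theta$ and $\theta_i^\pm$ lie within $O_{\mathbb P}(\epsilon)$ of $\theta$. On $\mathcal E$, the expansion (1) shows that the second term of $Q_n$ is at least $\frac{1-\tau}2\operatorname{tr}(HV_n^{-1})-o_{\mathbb P}(1)$.

If $z\ne0$, take the maximizing $B$ in Lemma 1, and put $u=\bar\theta-\theta$. Integrating Lemma 2 against $\nu_n$ gives
$$\tfrac12\operatorname{tr}\big(B_uV(\nu_n)\big)\le(1+o_{\mathbb P}(1))\int\Delta_{\bar\theta}\,d\nu_n+o_{\mathbb P}(1).$$
Combine the two bounds, and use (5), whose right side is continuous in $B$. On $\mathcal E$ we obtain
$$Q_n\ge(1-\tau)\kappa(\theta)-\tau C_2(1+|\theta|)-o_{\mathbb P}(1).$$
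By Remark 1, this also holds almost surely when $z=0$.

Each $\theta_i^\pm$ has the same law as $\theta$ and converges to it in probability. Lusin's theorem then gives $\varrho(\theta_i^\pm)\to\varrho(\theta)$ in probability. Apply Fatou's lemma to (11), using $Q_n\ge0$ and the independence of $\mathcal E$ and $\theta$. Letting $\tau\downarrow0$ proves (10).

Taking $\varrho$ to be the density of the prior relative to $N(0,I)$ gives the lower bound in (ii).

Suppose the lower bound in (i) failed. There would then be $\gamma>0$, an integer $n_0$ and a set of positive measure on which $R_n(\theta)\le(\sigma\kappa(\theta)-\gamma)\sqrt n$ for all $n\ge n_0$. Taking $\varrho$ to be the indicator of this set contradicts (10).

### D.2 Upper bound

Enumerate the countable family of designs described after Definition 3, and fix $\tau>0$, $N$ and $L$. For $1\le i\le N$, let $P_i$ consist of the regular $\theta$ for which $\nu_i$ is the first design with $\operatorname{cost}_\theta(\nu_i)\le\kappa(\theta)+\tau$. Let $P_0$ be the remainder. As $N\to\infty$, the set $P_0$ decreases to a null set. Run Algorithm 1 with these inputs.

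Whatever the outcome of the pilot, the probing stage has $O(\sqrt n)$ rounds and $\mathbb E|\hat\theta-\theta|^2=O(n^{-1/2})$. If the test passes, then its inequality at $\theta'=\theta$ bounds the cost of committing. Together with Claim 1, this gives
$$R_n(\theta)\le C_{N,L}(1+|\theta|)\sqrt n\qquad\text{for all }n\text{ and }\theta,\tag{12}$$
and the same bound holds conditionally on the pilot.

Let $\theta$ be a Lebesgue density point of its own cell $P_i$. The pilot selects $i$ with probability tending to one. If $i=0$, Claim 1 applies.

If $i\ge1$, put $u=\hat\theta-\theta$. Given that $i$ is selected, $n^{1/4}u$ is a centered Gaussian vector whose covariance tends to $\sigma V(\nu_i)^{-1}$. By (4) and dominated convergence, probing and committing together cost at most $(\sigma\operatorname{cost}_\theta(\nu_i)+o(1))\sqrt n$.

It remains to bound the probability that the test fails. From (2), (3) and (4), for every $\theta'$,
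$$\Delta_{\theta'}(\hat x)\le\Big(\sqrt{\Delta_\theta(\hat x)}+\sqrt M\,|\theta'-\theta|\Big)^2\le18M|u|^2+2M|\theta'-\hat\theta|^2 .$$
By Markov's inequality, the failure probability is at most $\min(1,C_NM(\theta)/L)$, where $C_N\ge2$ does not depend on $L$. For almost every $\theta$, we conclude that
$$\limsup_n\frac{R_n(\theta)}{\sqrt n}\le\sigma(\kappa(\theta)+\tau)+C_1(1+|\theta|)\Big(\mathbf 1_{P_0}(\theta)+\min\big(1,C_NM(\theta)/L\big)\Big).\tag{13}$$
By (12), we may integrate this bound against the prior. Letting $L\to\infty$, then $N\to\infty$, and then $\tau\to0$ proves the upper bound in (ii).

For (i), fix $j$. By (13) there are inputs and an integer $n_j$ such that
$$\sup_{n\ge n_j}R_n(\theta)/\sqrt n\le\sigma\kappa(\theta)+2^{-j}$$
outside a set of standard Gaussian measure at most $2^{-j}$. Take the $n_j$ strictly increasing, and use the $j$th inputs for $n_j\le n<n_{j+1}$. The Borel–Cantelli lemma completes the proof. $\square$
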